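# Identification of a planar autoregression from its marginal law

Claude

*Autonomous unpublished manuscript*

The marginal law of the autoregression $X_{(n_1,n_2)}=\alpha X_{(n_1-1,n_2)}+\gamma X_{(n_1,n_2-1)}+Z_{(n_1,n_2)}$ is studied, with $\alpha\gamma\ne0$, $|\alpha|+|\gamma|<1$ and i.i.d. innovations of unknown law. If the true innovations are gamma, Laplace, Poisson, uniform or symmetric two-point, the marginal law is shown to determine $\alpha$ and $\gamma$ up to sign and order. No restriction is placed on the innovations of competing models. Under an integrability condition on the logarithm of the characteristic function, the parameters compatible with a non-degenerate marginal law have no accumulation point in the parameter space. Among laws with a finite moment of some order greater than two, only the normal laws are marginals for every parameter value, and this fails for order two. All three conclusions are false for first-order autoregressive time series.

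*Keywords:* Dirichlet series; identifiability; marginal density; self-decomposability; spatial autoregression

## 1. Introduction

A kernel density estimator ignores the sites at which the observations were made. For spatial linear processes satisfying suitable decay, smoothness and bandwidth conditions, Hallin, Lu and Tran (2001) proved that its limit law is the same as for an independent sample from the marginal density. Related theorems are due to Wu and Mielniczuk (2002), El Machkouri (2014) and Wang and Woodroofe (2014). This paper asks about the density being estimated. Which laws can occur as marginals, and how much of the spatial dependence can be read from the marginal when the innovation law is unknown?

We consider the example of Hallin, Lu and Tran (2001, equation (2.1)),

$$X_{(n_1,n_2)}=\alpha X_{(n_1-1,n_2)}+\gamma X_{(n_1,n_2-1)}+Z_{(n_1,n_2)},\tag{1.1}$$

where the $Z_{\mathbf n}$, $\mathbf n\in\mathbb Z^2$, are i.i.d. with law $G$. The parameter $\theta=(\alpha,\gamma)$ ranges over

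$$\Theta:=\{(\alpha,\gamma):\ \alpha\gamma\neq0,\ |\alpha|+|\gamma|<1\},$$

and $\Theta_+$ is the part of $\Theta$ where $\alpha,\gamma>0$. The solution is the linear process

$$X_{\mathbf n}=\sum_{\mathbf s\ge\mathbf 0}\psi_{\mathbf s}Z_{\mathbf n-\mathbf s},\qquad \psi_{\mathbf s}:=c_{\mathbf s}\alpha^{s_1}\gamma^{s_2},\qquad c_{\mathbf s}:=\binom{s_1+s_2}{s_1}.\tag{1.2}$$

The series is summed by increasing $|\mathbf s|:=s_1+s_2$. When it converges almost surely, we denote its law by $\mathcal L_\theta G$. The set of parameters *compatible* with a law $F$ is

$$\Theta(F):=\{\theta\in\Theta:\ F=\mathcal L_\theta G\text{ for some law }G\}.$$

Exchanging $\alpha$ and $\gamma$ does not affect $\mathcal L_\theta G$, and neither do their signs if $G$ is symmetric. We therefore write $\theta\sim\theta^*$ when $\{|\alpha|,|\gamma|\}=\{|\alpha^*|,|\gamma^*|\}$. The letters $C$ and $c$ stand for positive constants, and $\phi_G$ is the characteristic function of $G$.

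For time series ($\gamma=0$) the answer is classical. A law $F$ is a marginal for every $\alpha\in(0,1)$ exactly when it is *self-decomposable*, that is, when for each such $\alpha$ there is a characteristic function $\phi$ with $\phi_F(t)=\phi(t)\phi_F(\alpha t)$. This underlies the gamma autoregressions of Gaver and Lewis (1980). The class is large, and it contains the marginal of every such series driven by gamma or Laplace noise. In those cases the marginal says nothing about $\alpha$.

The planar case is different. For several standard innovation laws, including these two, every element of $\Theta(F)$ is equivalent to the true parameter (Theorem 2.1). Under an integrability condition on $\log|\phi_F|$, the set $\Theta(F)$ is discrete (Theorem 2.2). Among laws with more than two moments, the planar analogue of the self-decomposable class consists of the normal laws (Theorem 2.3). The reason lies in the Dirichlet series

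$$\zeta_\theta(z):=\sum_{\mathbf s\ge\mathbf 0}|\psi_{\mathbf s}|^z,\qquad \operatorname{Re}z>0.$$

For a time series it equals $(1-|\alpha|^z)^{-1}$ and never vanishes. For $\theta\in\Theta$ we show that it always has zeros, and that these zeros determine $\theta$ up to $\sim$.

Such series have been used before. Linnik's theory of identically distributed linear forms rests on the zeros of $\sum|a_j|^z-\sum|b_j|^z$; see Kagan, Linnik and Rao (1973, Chapter 2) and, for identification in unlinked regression, Balabdaoui, Slawski and Steffani (2025). There both forms are built from the same law $G$, whereas here $G$ may change with $\theta$. For a given filter, Jacobsen *et al.* (2009) showed that zeros of $\sum\psi_j^z$ decide whether regular variation passes from the output to the input. Belomestny, Panov and Woerner (2019) and Glück, Roth and Spodarev (2018) recover the noise of a known filter by Mellin inversion. The factorization in Lemma 3.1 is borrowed from this line of work. Identifiability of planar autoregressions from the law of the whole field is discussed by Shklyar (2024). We know of no earlier result that identifies (1.1) from its one-dimensional marginal with $G$ unrestricted.

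Section 2 states the assumptions and results. Section 3 introduces the twisting of $\zeta_\theta$ by primes, which is the main tool. Section 4 gives the lemmas and the proofs of the theorems. The longer proofs of lemmas are in the Appendix.

## 2. Assumptions and main results

For a law $G$, put

$$u_G(t):=-\log|\phi_G(t)|\in[0,\infty],\qquad M_G(z):=\int_0^\infty u_G(t)\,t^{-z-1}\,\mathrm dt .$$

Let $H(q,r)$ be the strip $q<\operatorname{Re}z<r$.

***Assumption* 1.** *The law $G$ is non-degenerate, and there is an $r>0$ such that $M_G(\sigma)<\infty$ for all $0<\sigma<r$.*

Then $M_G$ is holomorphic in $H(0,r)$ and positive on $(0,r)$. Assumption 1 holds, for instance, if $G$ is non-degenerate, has a finite moment of some positive order, and satisfies $|\phi_G(t)|\ge c(1+|t|)^{-\beta}$ for some $\beta$. It excludes the normal laws. By Lemma 3.1, it holds for $G$ if and only if it holds for $\mathcal L_\theta G$.

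***Assumption* 2.** *The number $r$ in Assumption 1 can be chosen so that, whenever $0<a<b<r$, the function $M_G$ has $o(T)$ zeros with $a\le\operatorname{Re}z\le b$ and $|\operatorname{Im}z|\le T$, as $T\to\infty$.*

The following examples are verified in the Appendix.

**Lemma 2.1.** *The gamma, Laplace, Poisson, uniform and symmetric two-point laws, with any location and scale, satisfy Assumptions 1 and 2.*

Our main result is the following.

**Theorem 2.1.** *Let $\theta\in\Theta$ and let $G$ satisfy Assumptions 1 and 2. If $\mathcal L_\theta G=\mathcal L_{\theta^*}G^*$ for some $\theta^*\in\Theta$ and some law $G^*$, then $\theta^*\sim\theta$ and $|\phi_{G^*}|=|\phi_G|$.*

The condition $\alpha^*\gamma^*\ne0$ is needed. With gamma innovations and $\theta\in\Theta_+$, the marginal is self-decomposable, so it also arises from every $(\alpha^*,0)$ with $0<\alpha^*<1$.

The next theorem shows what remains without Assumption 2. It also shows that the condition for small $\sigma$ in Assumption 1 cannot be dropped.

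**Theorem 2.2.** (i) *If $F$ satisfies Assumption 1, then $\Theta(F)$ has no accumulation point in $\Theta$.*

(ii) *Every finite subset of $\Theta$ is contained in $\Theta(F)$ for some $F$ satisfying Assumption 1.*

(iii) *For each $q\in(0,2)$ there is a non-degenerate law $F$, with all moments finite and $M_F(\sigma)<\infty$ for $q<\sigma<2$, such that $\Theta(F)$ has non-empty interior.*

Neither assumption is made in the third theorem. Point masses are counted as normal.

**Theorem 2.3.** (i) *If $F$ has a finite absolute moment of some order $r>2$ and $\Theta_+\subset\Theta(F)$, then $F$ is normal.*

(ii) *There is a non-normal law $F$ with finite variance such that $\Theta(F)=\Theta$. For each $\theta$, the innovations can be taken to have mean zero, finite variance and an integrable characteristic function.*

The processes in (ii) thus satisfy Assumption 2 of Hallin, Lu and Tran (2001).

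Theorem 2.1 implies that the coefficients can be estimated from the kernel estimator alone. Let $I_{\mathbf n}$ be rectangles whose sides tend to infinity, $K$ a probability density and $b_{\mathbf n}\to0$. Put

$$f_{\mathbf n}(x):=(|I_{\mathbf n}|b_{\mathbf n})^{-1}\sum_{\mathbf i\in I_{\mathbf n}}K((x-X_{\mathbf i})/b_{\mathbf n}).$$

Fix a compact set $S\subset\Theta$ and $V<\infty$. Let $\mathcal P$ be the set of pairs $(\vartheta,F)$ with $\vartheta\in S\cap\Theta(F)$ and $\int x^2\,\mathrm dF\le V$, and enumerate a countable dense subset of it. Let $(\hat\theta_{\mathbf n},\hat F_{\mathbf n})$ be the first pair in the list whose Lévy distance from $f_{\mathbf n}(x)\,\mathrm dx$ is within $1/|I_{\mathbf n}|$ of the infimum.

**Corollary 2.1.** *Suppose that the data follow (1.2), with $\theta\in S$, $\mathrm EX_{\mathbf 0}^2\le V$, and $G$ satisfying Assumptions 1 and 2. Then the distance from $\hat\theta_{\mathbf n}$ to $\{\theta^*:\theta^*\sim\theta\}$ tends to zero in probability.*

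No rate of convergence is claimed.

## 3. The twisting technique

Put $\lambda:=|\alpha|+|\gamma|$. Since $|\psi_{\mathbf s}|\le\lambda^{|\mathbf s|}$, the series $\zeta_\theta$ is holomorphic for $\operatorname{Re}z>0$, and

$$1\le\zeta_\theta(\sigma)\le(1-\lambda^\sigma)^{-2},\qquad\sigma>0.\tag{3.1}$$

**Lemma 3.1.** *Let $F=\mathcal L_\theta G$. Then $M_F(\sigma)=\zeta_\theta(\sigma)M_G(\sigma)$ for $\sigma>0$, both sides possibly being infinite. If they are finite on $(0,r)$, then $M_F=\zeta_\theta M_G$ in $H(0,r)$.*

**Proof.** By independence, $u_F(t)=\sum_{\mathbf s}u_G(|\psi_{\mathbf s}|t)$. Integrate term by term, using the theorems of Tonelli and Fubini. □

Thus $M_F$ vanishes at the zeros of $\zeta_\theta$ for every compatible $\theta$. As $\zeta_\theta$ depends only on $|\alpha|$ and $|\gamma|$, we take $\theta\in\Theta_+$ when studying it.

Following Bohr (1913), we give each large prime its own phase. Fix $P\ge2$ and call a positive integer *smooth* if it has no prime factor above $P$. Let $\nu_p(m)$ be the exponent of the prime $p$ in $m$. For $w=(w_p)_{p>P}$ with $|w_p|\le1$, define

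$$\zeta_\theta(z;w):=\sum_{\mathbf s}\psi_{\mathbf s}^z\prod_{p>P}w_p^{\nu_p(c_{\mathbf s})}.$$

This tends to 1 as $\operatorname{Re}z\to\infty$, so it is never identically zero in $z$. As a power series in $w$, its constant term and the coefficient of $w_p$ are

$$A(z):=\sum_{c_{\mathbf s}\text{ smooth}}\psi_{\mathbf s}^z,\qquad B_p(z):=\sum_{c_{\mathbf s}=pm,\ m\text{ smooth}}\psi_{\mathbf s}^z .$$

If $|\mathbf s|\le P$, then $c_{\mathbf s}$ is smooth. Hence the moduli of all the non-constant coefficients add up to at most

$$\epsilon_P(\operatorname{Re}z):=\sum_{|\mathbf s|>P}\psi_{\mathbf s}^{\operatorname{Re}z}.$$

In particular, $A\to\zeta_\theta$ locally uniformly as $P\to\infty$. Let $\mathbb T^\infty$ be the compact group of those $w$ with all $|w_p|=1$.

We use Kronecker's theorem in the following form. Let $x_k>0$ and $|\omega_k|=1$ for $k\ge1$. Suppose that every finite relation $\prod x_k^{n_k}=1$ with integer exponents implies $\prod\omega_k^{n_k}=1$. Then there are reals $\tau_j$ such that $x_k^{\mathrm i\tau_j}\to\omega_k$ for each $k$.

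**Lemma 3.2.** *Let $\theta,\theta^*\in\Theta_+$. For all large $P$ and every $w\in\mathbb T^\infty$, there are reals $\tau_j$ such that $\zeta_\theta(z+\mathrm i\tau_j)\to\zeta_\theta(z;w)$ and $\zeta_{\theta^*}(z+\mathrm i\tau_j)\to\zeta_{\theta^*}(z;w)$, locally uniformly in $\operatorname{Re}z>0$.*

**Proof.** The rationals in the multiplicative group generated by $\alpha,\gamma,\alpha^*,\gamma^*$ form a finitely generated subgroup, so they involve finitely many primes. If $P$ exceeds these, no prime $p>P$ occurs in a relation between the four coefficients and the primes. Apply Kronecker's theorem with target $w_p$ for $p>P$, and target 1 for the other primes and the four coefficients. Dominated convergence completes the proof. □

**Lemma 3.3.** *Let $h_y(\omega)$ be jointly continuous in $|\omega|\le1$ and in $y$, which ranges over a connected metric space. Suppose that each $h_y$ is holomorphic for $|\omega|<1$ and has no zero on $|\omega|=1$, and that some $h_y$ has no zero at all. Then, for every $y$ and every $U\ge\max(1,\sup|h_y|)$,*

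$$|h_y'(0)|\le2|h_y(0)|\log U+1 .$$

**Proof.** By Rouché's theorem the number of zeros is locally constant in $y$, so it is always zero. Thus $\log(U/h_y)$ is holomorphic with non-negative real part. Carathéodory's inequality gives $|h_y'(0)|\le2|h_y(0)|\log(U/|h_y(0)|)$. Finally, $2x\log(1/x)\le1$ for $x>0$. □

## 4. Proofs of the theorems

The first four lemmas are proved in the Appendix. The first is arithmetic and is used in the second and fourth.

**Lemma 4.1.** *Fix $P$, and let $d$ be the number of primes up to $P$.*

(i) *The number of $\mathbf s$ with $s_1s_2\ne0$, $|\mathbf s|\le x$ and $c_{\mathbf s}$ smooth is $O((\log x)^{d+1})$.*

(ii) *For every integer $L\ge1$ there are infinitely many primes $p$ for which no $\mathbf s$ with $\min(s_1,s_2)\ge2$ and $|\mathbf s|\le Lp$ satisfies $c_{\mathbf s}=pm$ with $m$ smooth.*

**Lemma 4.2.** *For every $\theta\in\Theta_+$ and $r>0$, the function $\zeta_\theta$ has a zero in $H(0,r)$.*

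**Lemma 4.3.** *For every $r>2$ there is a $\theta\in\Theta_+$ such that $\zeta_\theta$ has a zero in $H(2,r)$.*

**Lemma 4.4.** *Let $\theta,\theta^*\in\Theta_+$ and $H=H(q,r)$ with $q\ge0$. If $\zeta_{\theta^*}$ has a zero in $H$ and $\zeta_\theta/\zeta_{\theta^*}$ is holomorphic in $H$, then $\theta\sim\theta^*$.*

**Lemma 4.5.** *Let $M\not\equiv0$ be holomorphic in $H=H(q,r)$ with $q\ge0$. Let $\theta^*\in\Theta_+$ be such that $\zeta_{\theta^*}$ has a zero in $H$. Then $\theta^*$ is not an accumulation point of the set of $\theta\in\Theta_+$ for which $M/\zeta_\theta$ is holomorphic in $H$.*

**Proof.** Suppose that distinct points $\theta_n$ of this set tend to $\theta^*$. Let $\rho\in H$ be a zero of $\zeta_{\theta^*}$ of order $m$. Take a small disc about $\rho$ in which neither $M$ nor $\zeta_{\theta^*}$ vanishes, except possibly at $\rho$. By Hurwitz's theorem, $\zeta_{\theta_n}$ has $m$ zeros in this disc for large $n$. They are zeros of $M$, so they all equal $\rho$. Therefore each of the functions

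$$\theta\mapsto\partial_z^j\zeta_\theta(\rho),\qquad 0\le j<m,\tag{4.1}$$

vanishes at $\theta_n$ for all $n$ beyond an index depending on $\rho$.

These functions are real-analytic on $\Theta_+$, because the series for $\zeta_\theta(z)$ converges uniformly in a complex neighbourhood of each point $(z,\log\alpha,\log\gamma)$. Take a closed square in $\Theta_+$ centred at $\theta^*$. The ring of germs of real-analytic functions along a closed square is Noetherian (Frisch 1967, Théorème I.9). So the ideal generated by the real and imaginary parts of all the functions (4.1), as $\rho$ varies, is generated by finitely many of them.

It follows that, for large $n$, all the functions (4.1) vanish at $\theta_n$. This means that $\zeta_{\theta_n}/\zeta_{\theta^*}$ is holomorphic in $H$. Lemma 4.4 gives $\theta_n\sim\theta^*$, which is impossible for infinitely many distinct $\theta_n$. □

One more estimate, also proved in the Appendix, is needed for Theorem 2.3(ii).

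**Lemma 4.6.** $\sup_{\theta\in\Theta}\zeta_\theta(3/2)\zeta_\theta(5/2)/\zeta_\theta(2)^2<\infty$.

For the counterexamples, let $v\ge0$ and let $g\ge0$ be integrable. Write $I(v,g)$ for the symmetric infinitely divisible law with characteristic function

$$\exp\Big\{-\tfrac12vt^2-\int_{-\infty}^\infty(1-\cos(te^y))\,e^{-2y}g(y)\,\mathrm dy\Big\}.$$

Its variance is $v+\int g$. A change of variable gives

$$\mathcal L_\theta I(v,g)=I\Big(\zeta_\theta(2)v,\ \sum_{\mathbf s}\psi_{\mathbf s}^2\,g(\,\cdot-\log|\psi_{\mathbf s}|)\Big).\tag{4.2}$$

***Proof of Theorem* 2.1.** By Lemma 3.1,

$$\zeta_\theta M_G=\zeta_{\theta^*}M_{G^*}\quad\text{in }H:=H(0,r).\tag{4.3}$$

Suppose that $\theta^*\not\sim\theta$. By Lemmas 4.2 and 4.4, $\zeta_\theta/\zeta_{\theta^*}$ has a pole in $H$. So there is a closed disc $D\subset H$ in which $\zeta_{\theta^*}$ has more zeros than $\zeta_\theta$, and on whose boundary neither function vanishes.

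Consider the set of real $\tau$ for which

$$|\zeta(z+\mathrm i\tau)-\zeta(z)|<|\zeta(z)|\quad\text{on }\partial D,\qquad\text{for both }\zeta=\zeta_\theta\text{ and }\zeta=\zeta_{\theta^*}.$$

It contains every $\tau$ at which finitely many given exponentials $x^{\mathrm i\tau}$ are close enough to 1. By almost periodicity, it therefore meets every interval of some fixed length. For each such $\tau$, Rouché's theorem shows that $\zeta_{\theta^*}$ has more zeros than $\zeta_\theta$ in $D+\mathrm i\tau$. By (4.3), this disc contains a zero of $M_G$.

For large $T$ we can choose at least $cT$ disjoint discs of this kind within $|\operatorname{Im}z|\le T$. This contradicts Assumption 2. Hence $\theta^*\sim\theta$, and (4.3) gives $M_{G^*}=M_G$. By uniqueness of the Mellin transform, $u_{G^*}=u_G$ almost everywhere. Continuity then gives $|\phi_{G^*}|=|\phi_G|$. □

***Proof of Theorem* 2.2.** (i) For $\theta\in\Theta(F)$, Lemma 3.1 shows that $M_F/\zeta_\theta$ is holomorphic in $H(0,r)$. Pass to absolute values of the coefficients and apply Lemmas 4.2 and 4.5.

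(ii) Let $G_0$ be a Laplace law and $F:=\mathcal L_{\theta_1}\cdots\mathcal L_{\theta_m}G_0$. This is the law of the absolutely convergent multiple series

$$\sum\psi_{\mathbf s_1}(\theta_1)\cdots\psi_{\mathbf s_m}(\theta_m)Z_{\mathbf s_1,\ldots,\mathbf s_m}$$

with i.i.d. Laplace variables. The order of the operators is thus irrelevant, and each $\theta_j$ lies in $\Theta(F)$. Assumption 1 follows from Lemmas 2.1 and 3.1.

(iii) Let $g(y):=e^{(2-q)y}1_{\{y\le0\}}$ and $F:=I(0,g)$. Its Lévy measure has bounded support, so all moments are finite. Also

$$u_F(t)=\int_0^1(1-\cos tx)x^{-1-q}\,\mathrm dx\le C\min(t^2,t^q),$$

so $M_F$ is finite on $(q,2)$.

Define the positive operator $Wh:=\sum_{\mathbf s\ne\mathbf 0}\psi_{\mathbf s}^2h(\,\cdot-\log|\psi_{\mathbf s}|)$. Then $Wg\le(\zeta_\theta(q)-1)g$. By (3.1), $\zeta_\theta(q)<2$ for all $\theta\in\Theta$ near the origin. For these $\theta$, the function

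$$g_\theta:=\sum_{j\ge0}W^{2j}(g-Wg)$$

is non-negative and integrable, and $g_\theta+Wg_\theta=g$. By (4.2), $F=\mathcal L_\theta I(0,g_\theta)$. □

***Proof of Theorem* 2.3.** (i) We may assume $2<r\le3$. If $F=\mathcal L_\theta G$, then (1.1) gives

$$X=\alpha X'+\gamma X''+Z,\tag{4.4}$$

where $X,X',X''$ have law $F$, and $Z$ has law $G$ and is independent of $(X',X'')$. Fix $\alpha\in(0,1)$ and let $\gamma\downarrow0$. By (4.4) the laws of $Z$ are tight, and along a subsequence we obtain $\phi_F(t)=\phi(t)\phi_F(\alpha t)$ for a characteristic function $\phi$. So $F$ is self-decomposable, and hence infinitely divisible (Sato 1999, Proposition 15.5).

Let $v_F$ be the variance of $F$ and $\Pi$ its Lévy measure. The Lévy–Khintchine formula gives

$$\tilde u_F(t):=\tfrac12v_Ft^2-u_F(t)=\int\big(\tfrac12t^2x^2-1+\cos tx\big)\,\Pi(\mathrm dx)\ge0.$$

Suppose that $F$ is not normal. Then $\Pi\ne0$, and $\tilde u_F(t)>0$ for $t>0$.

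Let $\theta\in\Theta_+$ and $F=\mathcal L_\theta G$. By (4.4), $G$ has a finite moment of order $r$. Define $v_G$ and $\tilde u_G$ in the same way. Since $\psi_{\mathbf 0}=1$, we have $0\le u_G\le u_F\le v_Ft^2/2$. Together with Taylor's formula at zero, this yields

$$|\tilde u_F(t)|+|\tilde u_G(t)|\le C\min(t^2,t^r),\qquad t>0.$$

So $\tilde M_F(z):=\int_0^\infty\tilde u_F(t)t^{-z-1}\,\mathrm dt$ and the corresponding $\tilde M_G$ are holomorphic in $H(2,r)$, and $\tilde M_F\not\equiv0$.

Because $v_F=\zeta_\theta(2)v_G$, we have $\tilde u_F(t)=\sum_{\mathbf s}\tilde u_G(\psi_{\mathbf s}t)$, and therefore $\tilde M_F=\zeta_\theta\tilde M_G$. Thus $\tilde M_F/\zeta_\theta$ is holomorphic in $H(2,r)$ for every $\theta\in\Theta_+$. This contradicts Lemmas 4.3 and 4.5.

(ii) Let $Y$ take the value $\log|\psi_{\mathbf s}|$ with probability $\psi_{\mathbf s}^2/\zeta_\theta(2)$, and let $Y'$ be an independent copy. The ratio in Lemma 4.6 is $\mathrm Ee^{(Y-Y')/2}$. By symmetry and Jensen's inequality, $\mathrm Ee^{|Y-\mathrm EY|/2}$ is bounded uniformly in $\theta$.

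Let $\phi_\epsilon$ be the characteristic function of $\epsilon(Y-\mathrm EY)$. On $[-2,2]$, the function $\phi_\epsilon-1$ and its first four derivatives are $O(\epsilon)$ as $\epsilon\downarrow0$, uniformly in $\theta$. Fix an even smooth function $\chi$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. For small $\epsilon$, let $\xi$ be the real function with Fourier transform $\chi\cdot(1/\phi_\epsilon-1)$. Integration by parts gives $|\xi(y)|\le C\epsilon(1+y^2)^{-2}$.

Now put

$$g_0(y):=\frac{\sin^2(y/2)}{y^2}+\frac{\cos^2(y/2)}{(y-\pi)^2}.$$

This function lies between two positive multiples of $(1+y^2)^{-1}$, and its Fourier transform vanishes outside $[-1,1]$. Since $1+y^2\le2(1+x^2)(1+(y-x)^2)$, we have $|g_0*\xi|\le C\epsilon g_0$. So we can fix $\epsilon$, independently of $\theta$, such that $g_1:=g_0+g_0*\xi\ge0$. Taking Fourier transforms shows that

$$\mathrm E\,g_1(y-\epsilon(Y-\mathrm EY))=g_0(y).$$

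Set $g(y):=g_0(\epsilon y)$ and $g_\theta(y):=g_1(\epsilon(y+\mathrm EY))/\zeta_\theta(2)$. By (4.2),

$$I(1,g)=\mathcal L_\theta I(1/\zeta_\theta(2),g_\theta)\qquad\text{for every }\theta\in\Theta.$$

The law on the left has finite variance and is not normal. The innovation law has a normal component, so its characteristic function is integrable. □

***Proof of Corollary* 2.1.** We first show that $\mathcal P$ is closed. Let $(\theta_j,F_j)\in\mathcal P$ converge to $(\vartheta,F_\infty)$, with $F_j=\mathcal L_{\theta_j}G_j$. By (4.4), the second moment of $G_j$ is at most $4V$. Hence $G_j\to G_\infty$ along a subsequence, and the tails of the series (1.2) are small in $L^2$, uniformly in $j$. So $F_\infty=\mathcal L_\vartheta G_\infty$, and the moment bound is preserved by Fatou's lemma.

Let $F$ be the true marginal. By the ergodic theorem the empirical law converges weakly to $F$ in probability. So does $f_{\mathbf n}(x)\,\mathrm dx$, because $b_{\mathbf n}\to0$. Since $(\theta,F)\in\mathcal P$, it follows that $\hat F_{\mathbf n}\to F$ in probability. Along any subsequence on which this holds almost surely, every limit point of $\hat\theta_{\mathbf n}$ belongs to $\Theta(F)$. Theorem 2.1 and the compactness of $S$ give the result. □

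## Appendix

***Proof of Lemma* 2.1.** Location does not affect $M_G$, and a change of scale by $a$ multiplies it by $|a|^z$. For the standard gamma and Laplace laws, $u_G$ is a multiple of $\log(1+t^2)$. For the Poisson laws it is a multiple of $1-\cos t$. In $H(0,2)$,

$$\int_0^\infty\frac{\log(1+t^2)}{t^{z+1}}\,\mathrm dt=\frac{\pi}{z\sin(\pi z/2)},\qquad J(z):=\int_0^\infty\frac{1-\cos t}{t^{z+1}}\,\mathrm dt=\frac{\pi}{2\Gamma(z+1)\sin(\pi z/2)}.$$

Neither function vanishes there.

For the symmetric law on $\{-1,1\}$ we have $u_G(t)=-\log|\cos t|$. This is the increasing limit, as $a\uparrow1$, of

$$-\tfrac12\log\Big(1-\frac{4a\sin^2t}{(1+a)^2}\Big)=\sum_{k\ge1}\frac{(-1)^{k+1}a^k}{k}(1-\cos2kt).$$

Integrate term by term for real $z\in(0,1)$, and use monotone convergence and Abel's theorem. By analytic continuation,

$$M_G(z)=2^z(1-2^z)J(z)\,\zeta_{\mathrm R}(1-z)\quad\text{in }H(0,1),$$

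where $\zeta_{\mathrm R}$ is Riemann's function. Since $t^{-1}\sin t=\prod_{j\ge1}\cos(2^{-j}t)$, the transform for the uniform law on $[-1,1]$ is this expression divided by $2^z-1$.

By the Bohr–Landau theorem, for each $\delta>0$ the function $\zeta_{\mathrm R}$ has $o(T)$ zeros with real part at least $\frac12+\delta$ and imaginary part in $[-T,T]$ (Titchmarsh 1986, Chapter IX). So Assumption 2 holds in both cases with $r=1/2$. □

***Proof of Lemma* 4.1.** Put $n=|\mathbf s|$ and $k=\min(s_1,s_2)$, so that $c_{\mathbf s}=\binom nk\ge2^k$. By Legendre's formula, every prime power dividing $\binom nk$ is at most $n$. Hence, for $n\le x$, the largest smooth divisor $m$ of $c_{\mathbf s}$ is at most $x^d$, and it has at most $(1+\log_2x)^d$ possible values.

(i) If $c_{\mathbf s}=m$, then $k\le d\log_2x$. For $k\ge1$ the pair $(k,m)$ determines $n$, as in Singmaster (1971). The bound follows.

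(ii) We count the primes $P<p\le x$ that fail the condition. For such a prime, $\binom nk=pm$ with $2\le k\le n/2$ and $n\le Lp$. There are $O((\log x)^d)$ choices of $m$, and $k=O(\log x)$.

The prime $p$ divides one of $n,n-1,\ldots,n-k+1$. So $n=lp+i$ with $1\le l\le L$ and $0\le i<k$. For fixed $(m,k,l,i)$, the equation

$$\binom{lp+i}{k}=mp$$

is a polynomial equation in $p$ of degree $k\ge2$, and it has at most $k$ solutions. Thus $O((\log x)^{d+3})$ primes up to $x$ fail. By Chebyshev's bound there are at least $cx/\log x$ primes up to $x$. □

***Proof of Lemma* 4.2.** Suppose that $\zeta_\theta$ has no zero in $H=H(0,r)$. Choose $P$ so large that Lemma 3.2 applies, with $\theta^*=\theta$, and that $\epsilon_P(r/2)<1/2$. By Lemma 3.2 and Hurwitz's theorem, $\zeta_\theta(z;w)\ne0$ for all $z\in H$ and $w\in\mathbb T^\infty$.

Fix $w\in\mathbb T^\infty$ and put $h_z(\omega):=\zeta_\theta(z;\omega w)$. This has no zero on $|\omega|=1$. For $z=r/2$ it has no zero in the disc, since $A(r/2)\ge1$. Moreover,

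$$h_z(0)=A(z),\qquad h_z'(0)=\sum_{p>P}w_pB_p(z).$$

Apply Lemma 3.3 and then maximize over $w$. For $z=\sigma+\mathrm i\tau\in H$ we obtain

$$\sum_{p>P}|B_p(z)|\le2|A(z)|\log\zeta_\theta(\sigma)+1.\tag{A.1}$$

Let $\mathcal M$ denote the mean value in $\tau$ of an almost periodic function. We compare the means of the two sides of (A.1) as $\sigma\downarrow0$.

The series $B_p$ has non-negative coefficients and contains the term $x_p^z$, where $x_p:=\psi_{(p-1,1)}=p\alpha^{p-1}\gamma$. For $p\le1/\sigma$, therefore,

$$\mathcal M|B_p|\ge|\mathcal M(B_p\,x_p^{-\mathrm i\tau})|\ge x_p^\sigma\ge\alpha\gamma .$$

By Chebyshev's bound, the mean of the left side of (A.1) is at least $c/(\sigma\log(1/\sigma))$.

The sites on the two axes contribute $(1-\alpha^z)^{-1}+(1-\gamma^z)^{-1}-1$ to $A(z)$. By the Cauchy–Schwarz inequality and Parseval's identity,

$$\mathcal M|1-\alpha^z|^{-1}\le(1-\alpha^{2\sigma})^{-1/2}\le C\sigma^{-1/2},$$

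and likewise for $\gamma$. By Lemma 4.1(i), at most $Cx^{1/2}$ of the other sites in $A$ have $|\mathbf s|\le x$. Each contributes at most $\lambda^{|\mathbf s|\sigma}$ in modulus, so partial summation bounds their total by $C\sigma^{-1/2}$. In view of (3.1), the mean of the right side of (A.1) is at most $C\sigma^{-1/2}\log(1/\sigma)$. This is a contradiction for small $\sigma$. □

***Proof of Lemma* 4.3.** Fix $\sigma\in(2,r)$. Choose $\theta$ such that $\delta:=1-\alpha$ is small, $\delta/3\le\gamma\le\delta/2$, and $\log\alpha$, $\log\gamma$ and the logarithms of the primes are linearly independent over $\mathbb Q$. Suppose that $\zeta_\theta$ has no zero in $H(2,r)$. For $|a|=|v|=1$, put

$$h_{a,v}(\omega):=\sum_{\mathbf s}\psi_{\mathbf s}^\sigma\,a^{s_1}v^{\nu_2(c_{\mathbf s})}\omega^{s_2}.$$

When $|\omega|=1$, Kronecker's theorem shows that this is the value at $\sigma$ of a locally uniform limit of vertical translates of $\zeta_\theta$. The limit is not identically zero, so Hurwitz's theorem gives $h_{a,v}(\omega)\ne0$.

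Write $h_{1,1}(\omega)=\sum_km_k\omega^k$, where $m_k=\sum_j\psi_{(j,k)}^\sigma$. Pascal's rule gives

$$\psi_{(j,k+1)}=\gamma\sum_{i=0}^j\alpha^i\psi_{(j-i,k)}.$$

By Minkowski's inequality, $m_{k+1}\le(\gamma/\delta)^\sigma m_k\le m_k/4$. So the constant term dominates, and $h_{1,1}$ has no zero in the closed disc.

Lemma 3.3 now applies with $U=2/\delta$, since $\zeta_\theta(\sigma)\le\zeta_\theta(1)=(1-\alpha-\gamma)^{-1}\le2/\delta$. Take $a=-1$. Then $h_{-1,v}(0)=(1+\alpha^\sigma)^{-1}\le1$, and therefore

$$\Big|\sum_{j\ge0}(-1)^jv^{\nu_2(j+1)}\big((j+1)\alpha^j\gamma\big)^\sigma\Big|\le2\log(2/\delta)+1 .$$

Averaging the sum over $|v|=1$ leaves exactly the terms with $j$ even, and these are positive. Those with $1/\delta\le j\le2/\delta$ are each at least $48^{-\sigma}$. Hence $c/\delta\le2\log(2/\delta)+1$, which is false for small $\delta$. □

***Proof of Lemma* 4.4.** A star marks quantities built from $\theta^*$. Fix a real $\sigma_0\in H$. Choose $P$ so large that Lemma 3.2 applies, that $\epsilon_P^*(\sigma_0)<1/2$, and that $A^*$ has a zero $\rho\in H$. The last requirement can be met by Hurwitz's theorem, since $A^*\to\zeta_{\theta^*}$.

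*Step 1: the twisted quotients are holomorphic.* For $w\in\mathbb T^\infty$, let

$$Q(z;w):=\zeta_\theta(z;w)/\zeta_{\theta^*}(z;w).$$

About any point of $H$, take a small circle on which the denominator does not vanish. With $\tau_j$ from Lemma 3.2, the holomorphic functions $(\zeta_\theta/\zeta_{\theta^*})(z+\mathrm i\tau_j)$ converge uniformly on this circle. By the maximum principle they converge uniformly inside it. So $Q(\cdot\,;w)$ is holomorphic in $H$. The same argument, applied to a convergent sequence in $\mathbb T^\infty$, shows that $Q$ is jointly continuous on $H\times\mathbb T^\infty$.

*Step 2: comparison of coefficients.* This is the argument of Hartogs' extension theorem. With $\mathrm dw$ the Haar probability on $\mathbb T^\infty$, the functions

$$Q_0(z):=\int Q(z;w)\,\mathrm dw,\qquad Q_p(z):=\int Q(z;w)\,\overline{w_p}\,\mathrm dw$$

are holomorphic in $H$. For $z$ near $\sigma_0$ we have $|A^*(z)|>\epsilon_P^*(\operatorname{Re}z)$. For these $z$, a geometric series expands $1/\zeta_{\theta^*}(z;w)$ as an absolutely convergent power series in $w$, with no negative exponents. The same is then true of $Q(z;w)$, whose constant term is $Q_0(z)$ and whose coefficient of $w_p$ is $Q_p(z)$.

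Comparing the coefficients of $w_p$ in $\zeta_\theta=Q\zeta_{\theta^*}$ gives

$$B_p=Q_0B_p^*+Q_pA^*$$

near $\sigma_0$, and hence throughout $H$. At the zero $\rho$ of $A^*$, with $\kappa:=Q_0(\rho)$, this becomes

$$B_p(\rho)=\kappa B_p^*(\rho)\qquad\text{for every prime }p>P.\tag{A.2}$$

*Step 3: large primes.* Let $\sigma:=\operatorname{Re}\rho$ and $y_0:=\min(\alpha,\gamma,\alpha^*,\gamma^*)$. Choose $L$ with $\max(\lambda,\lambda^*)^L<y_0$, and let $p\to\infty$ through the primes given by Lemma 4.1(ii).

The sites with $\min(s_1,s_2)\ge2$ contribute to $B_p(\rho)$ at most

$$\sum_{n>Lp}(n+1)\lambda^{n\sigma}=o(y_0^{p\sigma}).$$

The remaining sites in $B_p$ are $(mp-1,1)$ and $(1,mp-1)$, with $m$ smooth. Therefore

$$p^{-\rho}B_p(\rho)=(\gamma/\alpha)^\rho R(\alpha^p)+(\alpha/\gamma)^\rho R(\gamma^p)+o(y_0^{p\sigma}),\qquad R(x):=\sum_{m\text{ smooth}}m^\rho x^{m\rho}.$$

Write the main terms as $\sum_ye(y)R(y^p)$. The function $e$ is non-zero exactly on $\{\alpha,\gamma\}$; when $\alpha=\gamma$, its value there is 2. Define $e^*$ in the same way. By (A.2),

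$$\sum_{y\in\{\alpha,\gamma,\alpha^*,\gamma^*\}}\big(e(y)-\kappa e^*(y)\big)R(y^p)=o(y_0^{p\sigma}).$$

Now $|R(x)|/x^\sigma\to1$ as $x\downarrow0$. If some coefficient on the left were non-zero, the largest such $y$ would make the left side of exact order $y^{p\sigma}\ge y_0^{p\sigma}$. Hence $e=\kappa e^*$. As $e\not\equiv0$, we have $\kappa\ne0$, so $e$ and $e^*$ have the same support. That is, $\{\alpha,\gamma\}=\{\alpha^*,\gamma^*\}$. □

***Proof of Lemma* 4.6.** Let $3/2\le\sigma\le5/2$, and put $\beta:=(\sigma-1)/2$, $\eta:=|\alpha\gamma|/\lambda^2$ and $\ell:=(1-\lambda)^{-1}$. The symbol $\asymp$ denotes two-sided bounds with absolute constants.

The numbers $|\psi_{\mathbf s}|/\lambda^n$, $|\mathbf s|=n$, are the probabilities of a binomial law with variance $n\eta$. By Fourier inversion, the largest of them is at most $C(1+n\eta)^{-1/2}$. By Chebyshev's inequality, mass at least $3/4$ is carried by at most $1+4(n\eta)^{1/2}$ points. The first fact bounds the sum of their $\sigma$th powers from above. The second, with Hölder's inequality, bounds it from below. Thus

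$$\zeta_\theta(\sigma)\asymp\sum_{n\ge0}\lambda^{n\sigma}(1+n\eta)^{-\beta}\asymp\ell\,(1+\ell\eta)^{-\beta}.$$

For the lower bound in the last step, keep the terms with $n\le\ell-1$, for which $\lambda^n\ge e^{-1}$. For the upper bound, use $\beta\le3/4$ and

$$\frac{1+\ell\eta}{1+n\eta}\le2\max\Big(1,\frac{\ell}{n+1}\Big).$$

The logarithm of $\ell(1+\ell\eta)^{-\beta}$ is affine in $\sigma$, and the lemma follows. □

## References

Balabdaoui, F., Slawski, M. and Steffani, J. (2025) Identifiability in unlinked linear regression: some results and open problems. arXiv:2507.14986.

Belomestny, D., Panov, V. and Woerner, J.H.C. (2019) Low-frequency estimation of continuous-time moving average Lévy processes. *Bernoulli*, **25**, 902–931.

Bohr, H. (1913) Über die Bedeutung der Potenzreihen unendlich vieler Variabeln in der Theorie der Dirichletschen Reihen. *Nachr. Ges. Wiss. Göttingen Math.-Phys. Kl.*, 441–488.

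El Machkouri, M. (2014) Kernel density estimation for stationary random fields. *ALEA Lat. Am. J. Probab. Math. Stat.*, **11**, 259–279.

Frisch, J. (1967) Points de platitude d'un morphisme d'espaces analytiques complexes. *Invent. Math.*, **4**, 118–138.

Gaver, D.P. and Lewis, P.A.W. (1980) First-order autoregressive gamma sequences and point processes. *Adv. Appl. Probab.*, **12**, 727–745.

Glück, J., Roth, S. and Spodarev, E. (2018) A solution to a linear integral equation with an application to statistics of infinitely divisible moving averages. arXiv:1807.02003.

Hallin, M., Lu, Z. and Tran, L.T. (2001) Density estimation for spatial linear processes. *Bernoulli*, **7**, 657–668.

Jacobsen, M., Mikosch, T., Rosiński, J. and Samorodnitsky, G. (2009) Inverse problems for regular variation of linear filters, a cancellation property for σ-finite measures and identification of stable laws. *Ann. Appl. Probab.*, **19**, 210–242.

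Kagan, A.M., Linnik, Yu.V. and Rao, C.R. (1973) *Characterization Problems in Mathematical Statistics*. New York: Wiley.

Sato, K. (1999) *Lévy Processes and Infinitely Divisible Distributions*. Cambridge: Cambridge University Press.

Shklyar, S. (2024) First-order planar autoregressive model. arXiv:2402.01563.

Singmaster, D. (1971) How often does an integer occur as a binomial coefficient? *Amer. Math. Monthly*, **78**, 385–386.

Titchmarsh, E.C. (1986) *The Theory of the Riemann Zeta-Function*, 2nd edn. Oxford: Clarendon Press.

Wang, Y. and Woodroofe, M. (2014) On the asymptotic normality of kernel density estimators for causal linear random fields. *J. Multivariate Anal.*, **123**, 201–213.

Wu, W.B. and Mielniczuk, J. (2002) Kernel density estimation for linear processes. *Ann. Statist.*, **30**, 1441–1459.
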